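\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\PP{\mathbb{P}}
\def\BB{\mathbb{B}}
\def\mX{\mathcal{X}}
\def\mC{\mathcal{C}}
\def\mZ{\mathcal{Z}}
\def\mJ{\mathcal{J}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Quadratic Wasserstein Distance Is a Kernel Distance\\
up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a positive definite kernel can reproduce the
quadratic Wasserstein distance $W_2$ between empirical distributions up to
a subpolynomial factor. If the size of the ground metric space, its aspect
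ratio and the number of samples are at most $n$, then all empirical
distributions embed simultaneously into Hilbert space with distortion
$\exp(O((\log n)^{2/3}(\log\log n)^{1/3}))=n^{o(1)}$. For clouds of $N$
points in a Euclidean space of any dimension, we obtain a factor $N^{o(1)}$
at every fixed scale, and hence constant-size sketches with approximation
$N^{o(1)}$. To our knowledge, earlier upper bounds were polynomial. Every
kernel mean embedding loses a factor $\sqrt N$. Our features are Fourier
features whose frequencies are drawn from a law that depends on the input.
The main step is to make this law Lipschitz in Hellinger distance.
\end{abstract}

\section{Introduction}

In many learning problems an example is a bag of points, such as a 3D point
cloud or the local descriptors of an image. Such a bag is naturally viewed
as an empirical distribution. A standard way to learn from bags is to map
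them into a Hilbert space, for instance by a kernel mean embedding
\citep{muandet}.

\citet{dmm} took another route. Building on \citet{balcan}, they learn
directly from Wasserstein distances to templates, and they report better
accuracy than with mean embeddings. One of their arguments is that positive
definiteness restricts the distances that a kernel method can use. This
raises a quantitative question: \emph{how much of the Wasserstein geometry
must a kernel lose?}

For $W_1$, embeddings are well understood. Random trees embed $W_1$ over
$n$ points into $L_1$ with distortion $O(\log n)$
\citep{charikar,indykthaper,frt}; see \citet{naorschechtman} and
\citet{gory} for lower bounds on grids. These constructions are linear in
the distribution, and no linear map works for $W_2$. \citet{ann18} proved
that $W_2$ over $\R^3$ contains the square root of every finite metric
almost isometrically, so some unbounded loss is necessary. \citet{ann16}
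ruled out constant-size sketches with constant approximation, and pointed
out the lack of nontrivial sketching results for $W_2$. On the positive
side, embeddings that sort one-dimensional projections achieve distortion
$O(N^2)$ on bags of $N$ points, and cannot do better than order $\sqrt N$
\citep{dym}. Linearized optimal transport gives H\"older estimates
\citep{delalande}. We know of no earlier subpolynomial upper bound, even
for bags in a three-dimensional grid.

We make four contributions. (a) Over any finite ground metric, $W_2$ between
empirical distributions embeds into Hilbert space with distortion
$n^{o(1)}$. (b) In Euclidean space, the loss at any fixed scale is
$N^{o(1)}$, whatever the dimension and the spread of the points. (c) This
gives constant-size sketches for $W_2$ with approximation $N^{o(1)}$.
(d) These results rest on a general construction of random frequencies that
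are adapted to a weighted norm and are stable when the weights change.

\section{Framework}

This section fixes the notation and recalls the one result on the geometry
of Wasserstein space that we use.

\subsection{Setting}

For a metric space $(\mX,d)$, let $\PP(\mX)$ be the set of finitely
supported probability measures. Let $\BB_N(\mX)$ be the set of \emph{bags}
$\frac1{N'}\sum_{i=1}^{N'}\delta_{x_i}$ with $N'\le N$, repetitions allowed.
We write
\[
W_2(\mu,\nu)^2=\min_\pi\int d(x,y)^2\,d\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

Inequalities, absolute values and powers of vectors are coordinatewise.
For $c\in\R_+^E$ we set $\|v\|_c^2=\sum_e c_ev_e^2$. The letter $C$ and the
symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants. The
Hellinger distance between two laws on a countable set is
$\|\sqrt P-\sqrt{P'}\|_2$. It is at least $\frac12\|P-P'\|_1$, its square is
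subadditive over products, and Markov kernels do not increase it. For
nonnegative numbers we have
\begin{equation}\label{eq:sum}
\Big(\sqrt{\textstyle\sum_i a_i}-\sqrt{\textstyle\sum_i b_i}\Big)^2
\le\sum_i(\sqrt{a_i}-\sqrt{b_i})^2 .
\end{equation}

\subsection{Kernel distances}

\begin{defn}
A map $F$ from a set of distributions into a Hilbert space has
\emph{distortion at most $\alpha$} if, after rescaling,
$W_2(\mu,\nu)/\alpha\le\|F(\mu)-F(\nu)\|\le W_2(\mu,\nu)$ for all
$\mu,\nu$ in the set.
\end{defn}

The functions $\|F(\mu)-F(\nu)\|$ are exactly the distances induced by
positive definite kernels. For each of them, the radial basis function
$\exp(-\sigma\|F(\mu)-F(\nu)\|^2)$ is positive definite for every
$\sigma>0$.

The next statement combines the extension theorem of \citet{ball} with the
Markov type $2$ of Euclidean $W_2$ spaces \citep{ohta}. It is needed only
for Theorem~\ref{th:euclid}.

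\begin{theorem}[Ball, Ohta]\label{th:ball}
Every $\lambda$-Lipschitz map from a subset of $(\PP(\R^k),W_2)$ into a
Hilbert space extends to a $C\lambda$-Lipschitz map on $\PP(\R^k)$.
\end{theorem}

\section{Embedding empirical distributions}

We now state the main results. For $n,N\ge3$, let
\[
\alpha(n)=\exp\big(C(\log n)^{2/3}(\log\log n)^{1/3}\big),\qquad
\beta(N)=\exp\big(C(\log N)^{4/5}(\log\log N)^{1/5}\big),
\]
where the absolute constant $C$ may differ between statements.

\begin{theorem}\label{th:main}
Let $\mX$ be a metric space with at most $n$ points whose nonzero distances
lie in $[1,n]$. There is a map $F:\PP(\mX)\to\ell_2$ such that
$\|F(\mu)-F(\nu)\|\le W_2(\mu,\nu)$ for all $\mu,\nu$, and
\[
\|F(\mu)-F(\nu)\|\ge\frac{W_2(\mu,\nu)}{\alpha(n)}
\qquad\text{whenever } W_2(\mu,\nu)\ge\frac1n .
\]
In particular, $F$ has distortion at most $\alpha(n)=n^{o(1)}$ on
$\BB_n(\mX)$.
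\end{theorem}

\begin{theorem}\label{th:euclid}
For every dimension $m$ and every scale $D>0$, there is a $1$-Lipschitz map
$F_D$ from $(\BB_N(\R^m),W_2)$ into the ball of radius $D$ of a Hilbert
space such that
\[
\|F_D(\mu)-F_D(\nu)\|\ge\frac{D}{\beta(N)}
\qquad\text{whenever } W_2(\mu,\nu)\ge D .
\]
\end{theorem}

\begin{cor}\label{cor}
The following hold in every dimension $m$.
\begin{enumerate}
\item[(i)] A subset of $\BB_N(\R^m)$ whose nonzero $W_2$ distances are
within a factor $\Delta$ of each other embeds into Hilbert space with
distortion $O(\beta(N)\sqrt{\log 2\Delta})$.
\item[(ii)] For $0<s<1$, the metric $W_2^s$ on all of $\BB_N(\R^m)$ embeds
into Hilbert space with distortion $O(\beta(N)/\sqrt{s(1-s)})$.
\item[(iii)] Given $D$ and shared randomness, each bag can be summarized by
$O(1)$ bits so that two summaries distinguish $W_2\ge D$ from
$W_2\le D/(C\beta(N))$ with probability at least $2/3$.
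\end{enumerate}
\end{cor}

Two comments may help in reading these bounds. First, the maps do not depend
on a training set. There can be exponentially many bags, so a general
embedding theorem for finite metric spaces gives only polynomial
distortion. Second, the loss cannot be a constant. In
Theorem~\ref{th:main}, Dirac masses on an expander already force order
$\log n$ \citep{llr}.

The proofs are deferred to the appendix. The guiding idea is that, near
$\mu$, the distance $W_2$ behaves like a dual Sobolev norm weighted by
$\mu$ \citep{peyre}. A fixed Hilbert norm is captured by Fourier features
$\exp(i\int f\,d\mu)$ with a random frequency $f$ \citep{rahimi}. Here the
right law of $f$ depends on $\mu$. Two features can be compared only when
their frequencies are identical, so nearby distributions must use laws
that are close in Hellinger distance. The key lemma provides such laws
under the following condition.

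\begin{defn}\label{def:good}
Let $E$ be a finite set and $V$ a subspace of $\R^E$. A weight
$c\in\R_+^E$ is \emph{$\Lambda$-good} if, for every $s\in[0,1]^E$, there
are a linear projection $T$ of $\R^E$ onto $V$ and a vector
$s'\in[0,1]^E$ such that
\[
\|s'\|_c^2\le\Lambda\|s\|_c^2,\qquad\text{and}\qquad
|Tv|\le\Lambda s'\ \text{ whenever }|v|\le s .
\]
\end{defn}

For a linear functional $u$ on $V$, write
$\|u\|_c^*=\max\{u(v):v\in V,\ \|v\|_\infty\le1,\ \|v\|_c\le1\}$.

\begin{lemma}[Stable frequencies]\label{lem:key}
Let $M$ be larger than an absolute constant, let $\ell=\log M$, and let
$|E|\le M$. Let $\mC$ be the set of $\ell^{11}$-good weights with
$\sum_ec_e\le M$. There are laws $(P_c)_{c\in\mC}$ on a common countable
subset of $V$ with the following properties, where $X\sim P_c$,
$\alpha=\alpha(M)$, and $\gamma_0>0$ is absolute.
\begin{enumerate}
\item[(i)] $\E|X_e|\le\alpha$ for all $e$. Moreover
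$\E\ip jX^2\le\alpha$ if $|\ip jv|\le\|v\|_c$ for all $v\in V$.
\item[(ii)] $|\E\exp(iu(X))|\le1-\gamma_0$ if $\alpha\le\|u\|_c^*\le M$.
\item[(iii)] $\|\sqrt{P_c}-\sqrt{P_{c'}}\|_2\le\alpha\|\sqrt c-\sqrt{c'}\|_2$
for all $c,c'\in\mC$.
\end{enumerate}
\end{lemma}

Thus the frequencies respond weakly to small functionals, detect large
ones, and vary slowly with the weights. The proof builds a tower of
dictionaries, each written in terms of the one above it. The top dictionary
does not depend on $c$. Random coefficients are passed up the tower by
unbiased Poisson sampling, and the sampling noise hides the dependence of
the lower dictionaries on $c$.

Several ingredients are borrowed. Truncated Cauchy noise comes from stable
sketches \citep{indyk}. The use of minimax to pass from length bounds to
load bounds comes from oblivious routing \citep{racke,englert}. Making an
optimizer Lipschitz by regularization is a familiar device; see for
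instance \citet{kumabe}.

\section{Good weights for distributions}

We next connect Lemma~\ref{lem:key} with optimal transport, and then
compare the result with other distances.

\subsection{Optimal transport distances}

A potential for $W_2$ has slopes at many scales. We use these slopes as
coordinates, and weight each of them by the nearby mass times the squared
scale. Appendix~\ref{app:ot} gives the construction and proves the
following lemma. It uses Lipschitz partitions of unity, as in
\citet{leenaor}, and a smoothing argument of Whitney type.

\begin{lemma}\label{lem:ot}
Let $n$ be large, $M=n^5$ and $\ell=\log M$. Let $\mX$ have at most $n$
points, with nonzero distances in $[1/n,n]$. There are a set $E$ with
$|E|\le M$, a subspace $V\subset\R^E$, a linear map $v\mapsto f_v$ from $V$
to $\R^{\mX}$, and weights $c(\mu)$ with the following properties. For
$\mu,\nu\in\PP(\mX)$, put $W=W_2(\mu,\nu)$ and
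$u(v)=\int f_v\,d(\mu-\nu)$. Then:
\begin{enumerate}
\item[(a)] $c(\mu)\in\mC$;
\item[(b)] $\|\sqrt{c(\mu)}-\sqrt{c(\nu)}\|_2\lesssim\ell^2W$;
\item[(c)] $u(v)=\ip{j^1}v+\ip{j^2}v$ on $V$, where
$\|j^1\|_1\lesssim\ell^3W^2$ and
$|\ip{j^2}v|\lesssim\ell^2W\|v\|_{c(\mu)}$;
\item[(d)] $\|u\|^*_{c(\mu)}\gtrsim W/\ell$ if $W\ge1$.
\end{enumerate}
\end{lemma}

\subsection{The feature map}

\begin{lemma}\label{lem:scale}
Let $\mX$ have at most $n$ points, with nonzero distances in $[1/n,n]$.
There is an $\alpha(n)$-Lipschitz map $F$ from $(\PP(\mX),W_2)$ to the unit
sphere of $\ell_2$ such that $\|F(\mu)-F(\nu)\|\ge\gamma_1$ whenever
$W_2(\mu,\nu)\ge\alpha(n)$. Here $\gamma_1>0$ is absolute.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Using Lemmas~\ref{lem:key}
and~\ref{lem:ot}, define an element of complex $\ell_2$ by
\[
F(\mu)=\Big(\sqrt{P_{c(\mu)}(v)}\,
\exp\big(i\textstyle\int f_v\,d\mu\big)\Big)_{v}.
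\]
Let $H=\|\sqrt{P_{c(\mu)}}-\sqrt{P_{c(\nu)}}\|_2$ and
$I^2=\E|\exp(iu(X))-1|^2$, where $X\sim P_{c(\mu)}$. The triangle
inequality gives
\[
I/2\le\max(H,I-H)\le\|F(\mu)-F(\nu)\|\le H+I .
\]
By (iii) and (b), $H\lesssim\alpha(M)\ell^2W$. By (i) and (c),
\[
I^2\le2\E\ip{j^2}X^2+4\E|\ip{j^1}X|\lesssim\alpha(M)\ell^4W^2 .
\]
Since $W\le n$, (c) also gives $\|u\|^*_{c(\mu)}\le M$. If
$W\ge C\ell\,\alpha(M)$, then (d) and (ii) give $I^2\ge2\gamma_0$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:euclid} follow from this lemma by
summing over scales and by random projection (Appendix~\ref{app:main}).

\subsection{MMD and the distance $W_1$}

The nonlinearity of $F$ is necessary. Take two points $x,y$ at distance $1$
and put $\mu_i=\frac iN\delta_x+(1-\frac iN)\delta_y$. Then
$W_2(\mu_i,\mu_j)=\sqrt{|i-j|/N}$, whereas every maximum mean discrepancy
(MMD) is proportional to $|i-j|$. Every kernel mean embedding therefore has
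distortion at least $\sqrt N$.

The exponent $2$ also matters. Take $N$ distant pairs of points, each pair
at distance $1$, and form bags by choosing one point from each pair. Under
$W_1$ these bags form a Hamming cube, whose Hilbert distortion is $\sqrt N$
\citep{enflo}. Thus no kernel achieves subpolynomial distortion for $W_1$.

\section{Conclusion}

We have shown that positive definiteness costs only a subpolynomial factor
in the geometry of $W_2$ between bags, although mean embeddings cost a
polynomial one. The result is structural. The constants are large, and we
make no claim about running time or classification accuracy. It remains
open whether the distortion in Theorem~\ref{th:main} can be made
polylogarithmic, and whether the factor $\sqrt{\log2\Delta}$ in
Corollary~\ref{cor} can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:key}}

Set
\[
\Lambda=\ell^{11},\qquad K=\lceil(\ell/\log\ell)^{1/3}\rceil,\qquad
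G=M^{1/K},\qquad L=\ell^{240K},\qquad\eps=1/\ell .
\]
For large $M$ we have $L^{10}\le G$ and $L^K=G^{O(1)}$. Any quantity
$G^{O(1)}$ is $M^{o(1)}$ and is bounded by $\alpha(M)$ for a suitable
constant. Write $\tn x^2=\|x\|_c^2+\|x\|_\infty^2/M$.

\subsection{One stable dictionary}

Let $\Theta=\{\pm2^{-j}:j\ge0,\ 2^{-j}\ge M^{-10}\}$. An array
$Z\in[M^{-10},\infty)^{E\times E\times\Theta}$ represents the matrix
\[
U(Z)_{ei}=\sum_\theta\theta Z_{ei\theta},\qquad\text{with row masses}\quad
|Z_e|=\sum_{i,\theta}Z_{ei\theta}.
\]
Let $\mZ$ be the closed convex set of arrays for which every column of
$U(Z)$ lies in $V$.

\begin{lemma}\label{lem:dict}
Fix $1\le\sigma\le M^2$. To every $c\in\mC$ and $w\in\R_+^E$ with
$\sum_ew_e\le\sigma$ one can assign $Z\in\mZ$ such that, with $p=c+w$ and
$U=U(Z)$,
\begin{equation}\label{eq:dict}
|Z_e|\le L,\qquad
\sum_{e,i,\theta}p_e\theta^2Z_{ei\theta}\le L\sigma,\qquad
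\|x-Ux\|_p^2\le L\tn x^2\quad(x\in V).
\end{equation}
If $Z'$ is assigned to $(c',w')$, and
$\delta^2=\|\sqrt c-\sqrt{c'}\|_2^2+\|\sqrt w-\sqrt{w'}\|_2^2$, then
\begin{equation}\label{eq:dictstab}
\mathsf D(Z,Z'):=\Big(\sum_{e,i,\theta}(p_e+p'_e)\theta^2
\big(\sqrt{Z_{ei\theta}}-\sqrt{Z'_{ei\theta}}\big)^2\Big)^{1/2}
\le L\sqrt G\,\delta .
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\R_+^E$ and a row vector $R$, linear programming duality gives
\[
Q_y(R):=\max_{x\in V,\ x^2\le y}\ip Rx^2
=\min_{j-R\perp V}\Big(\sum_i|j_i|\sqrt{y_i}\Big)^2 .
\]
Thus $\sqrt{Q_y}$ is a seminorm in $R$. As a function of $y$, the quantity
$Q_y(R)$ is concave, upper semicontinuous and homogeneous of degree one.
Let $R_e(Z)$ be row $e$ of $I-U(Z)$.

Put $L_t=\ell^{40t}$ and $\sigma_t=\sigma G^{-t}$. We construct arrays
$Z^t\in\mZ$ satisfying
\begin{gather}
|Z^t_e|\le L_t,\qquad \sum p_e\theta^2Z^t_{ei\theta}\le L_t\sigma,\qquad
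\mathsf D(Z^t,Z'^t)\le L_t^2\sqrt G\,\delta,\label{eq:inv1}\\
\sum_ep_eQ_z(R_e(Z^t))\le L_t(\ip cz+\sigma_t)\qquad
\text{for all }z\in[0,1]^E.\label{eq:inv2}
\end{gather}
The constant array $Z^0\equiv M^{-10}$ has $U(Z^0)=0$ and satisfies these
conditions. We stop at the first $t$ with $\sigma_t\le1/M$. Then $t\le3K$
and $L_t^2\le L$. Taking $z=x^2/\|x\|_\infty^2$ in \eqref{eq:inv2} gives
the last bound in \eqref{eq:dict}, and \eqref{eq:inv1} gives the rest. It
remains to pass from $t$ to $t+1$ when $\sigma_t>1/M$.

\emph{Step 1: the saddle problem.} Define
\[
h(z,z_0)=z^{1+\eps}-2(1+\eps)z_0^{1/2+\eps}\sqrt z+(1+2\eps)z_0^{1+\eps}.
\]
This function is convex in $z$, with minimum $0$ at $z_0$. On
$[M^{-10},M]$ the factor $z^\eps$ lies between two absolute constants.
Hence, in this range, $\partial_zh\le C$. Also $z\lesssim z_0+h(z,z_0)$,
because $h\ge z^{1+\eps}/2$ when $z\ge64z_0$. We shall also use
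\begin{equation}\label{eq:powers}
z^{1+\eps}\lesssim z\lesssim z^{1+\eps}+M^{-10},\qquad
z\lesssim z^{1-\eps}\lesssim z+M^{-10}\qquad(0\le z\le M).
\end{equation}
Let $\lambda=C\Lambda^3L_t$ with $C$ large, and let
$q_e(Z,y)=Q_y(R_e(Z))^{1-\eps}$. Consider
\[
\mJ(Z,y)=\sum_{e,i,\theta}p_e\theta^2h(Z_{ei\theta},Z^t_{ei\theta})
+\sum_ep_e\,q_e(Z,y)-\lambda\sum_ic_iy_i^{1+\eps}
\]
on the product of $\{Z\in\mZ:\max_e|Z_e|\le L_{t+1}\}$ and $[0,G]^E$. These
two sets are compact and convex, and \emph{they do not depend on $(c,w)$}.
On them,
\begin{equation}\label{eq:cap}
Q_y(R_e(Z))\le G(1+L_{t+1})^2\le M .
\end{equation}
The function $\mJ$ is convex and continuous in $Z$, and concave and upper
semicontinuous in $y$. By the minimax theorem it has a saddle point. Let
$Z^{t+1}$ be its first component.

\emph{Step 2: the value is $O(\Lambda^3L_t\sigma_t)$.} Fix $y$. Apply
Definition~\ref{def:good} to $s=\min(1,\sqrt y)$, obtaining $T$ and $s'$.
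Write $R_e=R_e(Z^t)$ and $b_e=\Lambda\,Q_{(s')^2}(R_e)^{1/2}$. Then
\[
\sum_i|(R_eT)_i|\,s_i=\max_{|v|\le s}\ip{R_e}{Tv}\le b_e\le\Lambda(1+L_t),
\]
and \eqref{eq:inv2} gives
$\sum_ep_eb_e^2\le\Lambda^2L_t(\Lambda\ip cy+\sigma_t)$.

Let $\Delta$ be obtained from $(I-U(Z^t))T$ by setting to zero the columns
$i$ with $y_i<1$. Its columns lie in $V$, and its rows satisfy
$\|\Delta_e\|_1\le b_e$. On $V$, the functional $R_e-\Delta_e$ agrees with
$R_eT-\Delta_e$, which is supported where $s_i=\sqrt{y_i}$. Hence
$Q_y(R_e-\Delta_e)\le b_e^2$.

Let $\theta_{\min}$ be the least positive element of $\Theta$, and let
$\theta_e$ be the largest element not exceeding
$\max(b_e,\theta_{\min})$. Form $Z$ from $Z^t$ by adding
$|\Delta_{ei}|/\theta_e$ to the entry
$(e,i,\operatorname{sign}(\Delta_{ei})\theta_e)$ whenever
$\Delta_{ei}\ne0$. Then $U(Z)=U(Z^t)+\Delta$. The mass of row $e$ grows by
at most $2+b_e$, so $Z$ is feasible. The sum
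$\sum_{i,\theta}\theta^2Z_{ei\theta}$ grows by at most
$\theta_eb_e\le b_e^2+\theta_{\min}^2$. Using $\partial_zh\le C$,
\eqref{eq:powers} and $\sum_ep_e\le2M^2$, we get
\[
\mJ(Z,y)\le C\sum_ep_e(b_e^2+M^{-10})-\lambda\sum_ic_iy_i^{1+\eps}
\lesssim\Lambda^3L_t\sigma_t ,
\]
where the choice of $\lambda$ absorbs the term in $\ip cy$.

It follows that $\mJ(Z^{t+1},y)\lesssim\Lambda^3L_t\sigma_t$ for every $y$.
Taking $y=0$ and using $z\lesssim z_0+h(z,z_0)$ gives the second bound in
\eqref{eq:inv1} at $t+1$. Taking $y=Gz$ and using $h\ge0$ gives
\[
G\sum_ep_eQ_z(R_e(Z^{t+1}))\lesssim\lambda G\ip cz+\Lambda^3L_t\sigma_t ,
\]
which implies \eqref{eq:inv2} at $t+1$.

\emph{Step 3: stability.} For $a,b\ge0$ and $\kappa\in[1/2,2]$,
\begin{equation}\label{eq:mid}
\Big|\frac{a^\kappa+b^\kappa}2-\Big(\frac{a+b}2\Big)^\kappa\Big|
\gtrsim|\kappa-1|\,(a^{\kappa/2}-b^{\kappa/2})^2 .
\end{equation}
Indeed, if $a>b$, the second derivative bounds the left side below by
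$\frac18\kappa|\kappa-1|a^{\kappa-2}(a-b)^2$, while
$a^{\kappa/2}-b^{\kappa/2}\le a^{\kappa/2-1}(a-b)$.

Let $(Z,y)$ and $(Z',y')$ be the saddle points of the functions $\mJ$ and
$\mJ'$ attached to $(c,w)$ and $(c',w')$. Set
\begin{align*}
\Gamma^2={}&\mathsf D(Z,Z')^2
+\sum_e(p_e+p_e')\Big(\sqrt{q_e(Z',y)}-\sqrt{q_e(Z,y')}\Big)^2\\
&+\lambda\sum_i(c_i+c_i')\Big(y_i^{(1+\eps)/2}-(y_i')^{(1+\eps)/2}\Big)^2 .
\end{align*}
Since $Z$ minimizes $\mJ(\cdot,y)$,
\[
\mJ(Z',y)-\mJ(Z,y)\ge\mJ(Z',y)+\mJ(Z,y)-2\mJ\big(\tfrac{Z+Z'}2,y\big).
\]
Bound the right side by \eqref{eq:mid}. Use $\kappa=1+\eps$ for the entries
of $Z$, and $\kappa=2-2\eps$ for the convex functions $\sqrt{Q_y(R_e(Z))}$.
The terms in $-\sqrt z$ are convex and can be dropped. Treat
$\mJ(Z,y)-\mJ(Z,y')$ in the same way, with $\kappa=1-\eps$ for the concave
functions $Q_y$ and $\kappa=1+\eps$ for the entries of $y$. Add these two
bounds and their analogues for $\mJ'$. The triangle inequality, through
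$q_e(Z,y)$ and $q_e(Z',y')$ respectively, gives
\begin{equation}\label{eq:four}
\eps\Gamma^2\lesssim(\mJ-\mJ')(Z',y)-(\mJ-\mJ')(Z,y').
\end{equation}

The right side consists of four sums, which we bound by Cauchy--Schwarz. We
use $|p_e-p'_e|\le|\sqrt{p_e}-\sqrt{p'_e}|\sqrt{2(p_e+p'_e)}$, the bound
$\|\sqrt p-\sqrt{p'}\|_2\le\delta$ from \eqref{eq:sum}, the row mass
bounds, \eqref{eq:cap} and $y,y'\le G$. With indices omitted,
\begin{align*}
\sum\theta^2|p-p'|\,|Z^{1+\eps}-(Z')^{1+\eps}|
&\lesssim\sqrt{L_{t+1}}\,\delta\,\Gamma,\\
\sum\theta^2|p(Z^t)^{1/2+\eps}-p'(Z'^t)^{1/2+\eps}|\,|\sqrt Z-\sqrt{Z'}|
&\lesssim\big(\sqrt{L_t}\,\delta+\mathsf D(Z^t,Z'^t)\big)\Gamma,\\
\sum|p-p'|\,|q(Z',y)-q(Z,y')|&\lesssim L_{t+1}\sqrt G\,\delta\,\Gamma,\\
\lambda\sum|c-c'|\,|y^{1+\eps}-(y')^{1+\eps}|
&\lesssim\sqrt{\lambda G}\,\delta\,\Gamma .
\end{align*}
Therefore
$\mathsf D(Z,Z')\le\Gamma\le C\ell(L_t^2+L_{t+1})\sqrt G\,\delta
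\le L_{t+1}^2\sqrt G\,\delta$. This completes the induction.
\end{proof}

\subsection{The tower}

Fix once and for all a projection $B_0$ onto $V$ with
$\|B_0\|_{\infty\to\infty}\le\Lambda$. It is provided by
Definition~\ref{def:good} with $s\equiv1$ and any one element of $\mC$.
Let $\rho_0\equiv M$ and $S_0=M^2$. For $k=1,\dots,2K$, apply
Lemma~\ref{lem:dict} with
\[
w=\rho_{k-1}/G^2,\qquad\sigma=\max(1,S_{k-1}/G^2),\qquad p_k=c+w .
\]
Call the resulting array $Z_k$, and put
\[
U_k=U(Z_k),\qquad B_k=B_0U_1\cdots U_k,\qquad
\rho_{k,i}=\frac1M+\sum_{e,\theta}p_{k,e}\theta^2Z_{k,ei\theta},\qquad
S_k=1+L\sigma .
\]
The numbers $S_k$ do not depend on $c$. By induction,
$\sum_i\rho_{k,i}\le S_k\le\max(2L,M^2G^{-k})$. In particular
$1/M\le\rho_{k,i}\le M^2$ and $S_{2K}\le2L$.

Cauchy--Schwarz in each row gives
$\|U_kg\|_{p_k}^2\le L\|g\|_{\rho_k}^2$. We also have
$\|U_kg\|_\infty\le L\|g\|_\infty$ and
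$\|g\|_\infty^2\le M\|g\|^2_{\rho_k}$. Hence
$\tn{U_kg}\lesssim L\|g\|_{\rho_k}$ for every $g\in\R^E$. By
\eqref{eq:dict}, $\tn{U_jx}\lesssim L\tn x$ for $x\in V$. Each $U_k$ takes
values in $V$, so
\begin{equation}\label{eq:synth}
\|B_kg\|_\infty\le G^{O(1)}\|g\|_\infty,\qquad
\|B_kg\|_c\le G^{O(1)}\|g\|_{\rho_k}.
\end{equation}
For $k=0$ these bounds follow from $\sum_ec_e\le M$ and $\rho_0\equiv M$.

Now let $c,c'\in\mC$ and $\delta=\|\sqrt c-\sqrt{c'}\|_2$. We claim that
\begin{equation}\label{eq:towerstab}
\|\sqrt{\rho_k}-\sqrt{\rho_k'}\|_2\le G\delta,\qquad
\mathsf D(Z_k,Z_k')\le2L\sqrt G\,\delta .
\end{equation}
The first bound at $k-1$ gives $\|\sqrt w-\sqrt{w'}\|_2\le\delta$, so
\eqref{eq:dictstab} gives the second bound at $k$. Then \eqref{eq:sum}
bounds $\|\sqrt{\rho_k}-\sqrt{\rho'_k}\|_2$ by
$\mathsf D(Z_k,Z'_k)+2\sqrt L\delta\le G\delta$.

\subsection{Sampling}

From now on $t$ ranges over the $O(\ell)$ powers of $2$ in
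$[1/(4M),M^3]$. For $0\le k\le2K$ and $e\in E$, let
\[
\xi_{k,e}=\sum_t\frac{\Pi^+_{ket}-\Pi^-_{ket}}t,
\]
where the $\Pi^\pm_{ket}$ are independent Poisson variables with mean
$(\sqrt t-\sqrt{\rho_{k,e}})_+^2$. Then $\E\xi_{k,e}=0$,
$\E|\xi_{k,e}|\lesssim\ell$ and $\E\xi_{k,e}^2\le4/\rho_{k,e}$. For
$|a|\le M^2$,
\begin{equation}\label{eq:cf}
-\log\E\exp(ia\xi_{k,e})
=2\sum_t(\sqrt t-\sqrt{\rho_{k,e}})_+^2\big(1-\cos(a/t)\big)
\gtrsim\min(|a|,a^2/\rho_{k,e}).
\end{equation}
To see the last bound, keep only the least $t\ge\max(4\rho_{k,e},|a|)$.

Define $\chi_t(\rho)=\cos(\frac\pi2\log_2(\rho/t))$ for $t/2\le\rho\le2t$,
and $\chi_t(\rho)=0$ otherwise. For $\rho,\rho'\in[1/M,M^2]$,
\begin{equation}\label{eq:chi}
\sum_t\chi_t(\rho)^2=1,\qquad
\sum_tt\,(\chi_t(\rho)-\chi_t(\rho'))^2\lesssim(\sqrt\rho-\sqrt{\rho'})^2 .
\end{equation}
The second bound holds because the curve
$r\mapsto(\sqrt t\,\chi_t(r^2))_t$ has bounded speed.

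Let $A_k=L^{2(2K-k)}$ and $Y_{2K}=\xi_{2K}$. For $k=2K-1,\dots,0$, given
$Y=Y_{k+1}$ and $Z=Z_{k+1}$, put
\[
m_{e\theta}=\sum_i\big(Z_{e,i,\theta}(Y_i)_++Z_{e,i,-\theta}(Y_i)_-\big),
\qquad\text{so that}\quad\sum_\theta\theta\,m_{e\theta}=(U_{k+1}Y)_e .
\]
With fresh randomness, draw independent Poisson variables $\Pi_{ke\theta t}$
with means $t\theta^2\chi_t(\rho_{k,e})^2m_{e\theta}$, and set
\[
Y_{k,e}=\sum_{\theta,t}\frac{\Pi_{ke\theta t}}{t\theta}+A_k\xi_{k,e}.
\]
Let $P_c$ be the law of $X=B_0Y_0$. Each $Y_k$, and hence $X$, is a
function of the Poisson counts, and \emph{this function does not depend on
$c$}. In particular the laws $P_c$ are carried by a common countable set.

Write $Y_k=U_{k+1}Y_{k+1}+\eta_k+A_k\xi_k$ for $k<2K$, and put
$\eta_{2K}=0$. Given the earlier stages, the coordinates of $\eta_k$ are
independent and centered. Their absolute means are at most
$2\sum_\theta m_{e\theta}$, and their variances are at most
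$2\sum_\theta m_{e\theta}/\rho_{k,e}$. Moreover
$\E\sum_\theta m_{e\theta}\le L\max_i\E|Y_{k+1,i}|$. Downward induction
gives
\begin{equation}\label{eq:mom}
\E|Y_{k,e}|\le\ell^2A_k,\qquad\E|\eta_{k,e}|\le\frac{2\ell^2A_k}L,\qquad
\E\eta_{k,e}^2\le\frac{2\ell^2A_k}{L\rho_{k,e}} .
\end{equation}
Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
X=\sum_{k=0}^{2K}B_k(\eta_k+A_k\xi_k).
\end{equation}

\subsection{Verification of the three properties}

\emph{Property (i).} The bound on $\E|X_e|$ follows from \eqref{eq:mom}.
Suppose that $|\ip jv|\le\|v\|_c$ on $V$. By \eqref{eq:synth},
$\sum_e(B_k^\top j)_e^2/\rho_{k,e}\le G^{O(1)}$. The variables
$\eta_{k,e}$ and $\xi_{k,e}$ are pairwise uncorrelated. Hence
\eqref{eq:mom} and \eqref{eq:unroll} give $\E\ip jX^2\le G^{O(1)}$.

\emph{Property (ii).} Define $a_k\in\R^E$ by $\ip{a_k}g=u(B_kg)$, and put
\[
b_k=\max_{\|g\|_\infty\le1,\ \|g\|_{\rho_k}\le1}\ip{a_k}g
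=\min_{a_k=a'+a''}\big(\|a'\|_1+\|a''\|_{1/\rho_k}\big).
\]
Every $x\in V$ can be written as
\[
x=\sum_{k<2K}B_k(x-U_{k+1}x)+B_{2K}x .
\]
Suppose that $\|x\|_\infty\le1$ and $\|x\|_c\le1$. Then the vector to which
$B_k$ is applied has sup norm and $\rho_k$-norm at most $G^2$. For $k<2K$
this follows from \eqref{eq:dict} and $\rho_k\le G^2p_{k+1}$. For $k=2K$ it
follows from $S_{2K}\le2L$. Thus $\|u\|_c^*\le G^2\sum_kb_k$.

Assume that $G^3\le\|u\|_c^*\le M$. Then some $b_k$ is at least $2$. Let
$k$ be the \emph{smallest} index with $A_kb_k\ge2$, and put $a=A_ka_k$. By
\eqref{eq:synth} and $\sum_ec_e\le M$, we have
$\|a\|_\infty\le M^{3/2}G^{O(1)}\le M^2$. Also
$\sum_e\min(|a_e|,a_e^2/\rho_{k,e})\ge1$. Otherwise, splitting the
coordinates according to which term is smaller would give $A_kb_k<2$. By
\eqref{eq:cf},
\[
|\E\exp(i\ip a{\xi_k})|\le1-2\gamma_0
\]
for an absolute $\gamma_0>0$.

For $j<k$ we have $A_jb_j<2$. The formula for $b_j$ as a minimum,
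\eqref{eq:mom} and $2\ell^2A_j/L\ge1$ give
\[
\E|\ip{a_j}{\eta_j}|\le2\ell^2A_jb_j/L\le4\ell^2/L .
\]
Removing these terms from $u(X)$ in \eqref{eq:unroll} changes
$\E\exp(iu(X))$ by at most $8K\ell^2/L\le\gamma_0$. What remains is
$\ip a{\xi_k}$ plus a function of $(\xi_j)_{j\ne k}$ and
$(\eta_j)_{j\ge k}$. That function is independent of $\xi_k$. Therefore
$|\E\exp(iu(X))|\le1-\gamma_0$.

\emph{Property (iii).} For two families of independent Poisson variables
with mean vectors $\zeta$ and $\zeta'$, the squared Hellinger distance is
$2-2\exp(-\frac12\|\sqrt\zeta-\sqrt{\zeta'}\|_2^2)
\le\|\sqrt\zeta-\sqrt{\zeta'}\|_2^2$.

Compare stage $k$ under $c$ and under $c'$, with the same input $Y_{k+1}$.
By \eqref{eq:towerstab}, the counts defining $\xi_k$ contribute
$O(\ell G^2\delta^2)$. By \eqref{eq:chi}, the other counts contribute at
most a constant times
\[
\sum_{e,\theta}\theta^2\Big[m_{e\theta}
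\big(\sqrt{\rho_{k,e}}-\sqrt{\rho'_{k,e}}\big)^2
+\rho'_{k,e}\big(\sqrt{m_{e\theta}}-\sqrt{m'_{e\theta}}\big)^2\Big].
\]
Apply \eqref{eq:sum} to the last square, use $\rho'_k\le G^2p'_{k+1}$, and
average over $Y_{k+1}$ drawn under $c$. By \eqref{eq:mom} and
\eqref{eq:towerstab}, the result is at most
\[
\ell^2A_{k+1}\big(LG^2\delta^2+G^2\mathsf D(Z_{k+1},Z'_{k+1})^2\big)
\le G^{O(1)}\delta^2 .
\]
Now switch the stages from $c$ to $c'$ one at a time, in the order
$k=0,1,\dots,2K$. When stage $k$ is switched, its input is still drawn
under $c$, and the later stages form a common Markov kernel. So each switch
moves the law of $X$ by at most $G^{O(1)}\delta$ in Hellinger distance. The
triangle inequality proves (iii). \qed

\section{Proof of Lemma~\ref{lem:ot}}\label{app:ot}

A \emph{form} is an antisymmetric function on $\mX\times\mX$. For a
function $f$ we write $\partial f(x,y)=f(y)-f(x)$. The \emph{circulation}
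of a form $\omega$ on a triangle is $\omega(x,y)+\omega(y,z)+\omega(z,x)$.
Fix a base point $o\in\mX$.

\subsection{Partitions of unity and integration of forms}

For any metric $d$ on $\mX$ and any $r>0$, there are probability vectors
$\psi^x$, supported in the ball of radius $r$ around $x$, such that
\begin{equation}\label{eq:pu}
\|\sqrt{\psi^x}-\sqrt{\psi^y}\|_2\lesssim\ell\,d(x,y)/r .
\end{equation}
Indeed, put $h^x_z=(n^{-d(x,z)/r}-1/n)_+$ and
$\sqrt{\psi^x}=h^x/\|h^x\|_2$. We have $\|h^x\|_2\ge1/2$. If
$t=d(x,y)(\log n)/r\le1$, then $|h^x_z-h^y_z|\le2t(h^x_z+1/n)$. So
$\|h^x-h^y\|_2\le6t\|h^x\|_2$, which gives \eqref{eq:pu}. For $t>1$ the
bound is trivial.

The next lemma is a standard form of linear oblivious routing.

\begin{lemma}\label{lem:route}
Let $\lambda(x,y)\in[n^{-C},n^C]$, for $x\ne y$, be symmetric lengths.
There is a linear map $\mathcal I$ from forms to functions such that
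$\partial\mathcal I\partial f=\partial f$ for all $f$, and
$|\partial\mathcal I\omega|\lesssim\ell^2\lambda$ whenever
$|\omega|\le\lambda$.
\end{lemma}

\begin{proof}
Let $d_\lambda$ be the shortest path metric. Let $\tilde\omega(z,z')$ be
the sum of $\omega$ along a fixed shortest path from $z$ to $z'$. Take radii
$r_j=2^jr_0$ for $0\le j\le J=O(\ell)$, with $r_0$ below the least nonzero
distance and $r_J$ above the diameter of $d_\lambda$. Draw $z_j$
independently from the vector $\psi^x$ for $(d_\lambda,r_j)$, so that
$z_0=x$, and put $z_{J+1}=o$. Define
$\mathcal I\omega(x)=\sum_{j=0}^J\E\tilde\omega(z_{j+1},z_j)$.

For $\omega=\partial f$ the sum telescopes to $f(x)-f(o)$. If
$|\omega|\le\lambda$, the $j$th integrand has absolute value at most
$3r_j$. By \eqref{eq:pu}, its expectation changes by
$O(\ell\,d_\lambda(x,y))$ when $x$ is replaced by $y$.
\end{proof}

\subsection{Coordinates, and proofs of (b) and (c)}

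Let $r_j=2^j/(2n)$, and let $J=O(\ell)$ be the least integer with
$r_J\ge2n$. Let $\psi_j^x$ satisfy \eqref{eq:pu} for $(d,r_j)$. Note that
$\psi_0^x=\delta_x$. For $0\le j<J$, let
$\Psi_j^x=\psi_j^x\otimes\psi_{j+1}^x$, a law on $\mX^2$.

A vector $v\in\R^E$ consists of a form $b$ and of antisymmetric functions
$a_j$ on $\mX^2\times\mX^2$ for $0\le j<J$. Each unordered pair of distinct
elements gives one coordinate, with a fixed orientation. Thus $|E|\le M$.
To $v$ we attach the form
\[
\omega_v(x,y)=d(x,y)^2b(x,y)+\sum_jr_j^2\sum_{\tau,\tau'}
\Psi_j^x(\tau)\Psi_j^y(\tau')\,a_j(\tau,\tau').
\]
Let $V$ be the set of $v$ such that $\omega_v=\partial f$ for some $f$, and
let $f_v$ be this function, normalized by $f_v(o)=0$.

The weight $c(\mu)$ is zero on the coordinates of $b$. On the coordinate
$(j,\{\tau,\tau'\})$ it equals
\[
2r_j^2\int\Psi^x_j(\tau)\Psi^x_j(\tau')\,d\mu(x).
\]
Its total is at most $\sum_jr_j^2\le M$. Let $\pi$ be an optimal coupling.
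By \eqref{eq:sum} and \eqref{eq:pu},
\[
\|\sqrt{c(\mu)}-\sqrt{c(\nu)}\|_2^2\le\sum_jr_j^2\int
\Big\|\sqrt{\Psi_j^x\otimes\Psi_j^x}-\sqrt{\Psi_j^y\otimes\Psi_j^y}\Big\|_2^2
\,d\pi\lesssim\ell^3W^2 .
\]
This proves (b).

Define the slope function
\[
g_v(x)=\sum_jr_j\Big(\sum_{\tau,\tau'}\Psi_j^x(\tau)\Psi_j^x(\tau')
a_j(\tau,\tau')^2\Big)^{1/2}.
\]
It satisfies $\int g_v^2\,d\mu\le J\|v\|_{c(\mu)}^2$. By antisymmetry, we
may replace $\Psi^y_j$ by $\Psi^y_j-\Psi^x_j$ in the definition of
$\omega_v$. Write this difference as $\zeta^2+2\zeta\sqrt{\Psi_j^x}$, where
$\zeta=\sqrt{\Psi_j^y}-\sqrt{\Psi_j^x}$. This splits $\omega_v$, linearly
in $v$, as $\omega^1_v+\omega^2_v$, with the term in $b$ included in
$\omega_v^1$. By \eqref{eq:pu} and Cauchy--Schwarz,
\begin{equation}\label{eq:split}
|\omega^1_v(x,y)|\lesssim\ell^3d(x,y)^2\|v\|_\infty,\qquad
|\omega^2_v(x,y)|\lesssim\ell\,d(x,y)\,g_v(x).
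\end{equation}
Since $u(v)=-\int\omega_v\,d\pi$ on $V$, integrating these bounds proves
(c).

Finally, view $a_j$ as a bilinear form on measures. The circulation of its
contribution to $\omega_v$ is
$r_j^2a_j(\Psi_j^y-\Psi_j^x,\Psi_j^z-\Psi_j^x)$. Hence, for all
$v\in\R^E$,
\begin{equation}\label{eq:curl}
|\omega_v(x,y)+\omega_v(y,z)+\omega_v(z,x)|
\lesssim\ell^3\diam\{x,y,z\}^2\|v\|_\infty .
\end{equation}

\subsection{A smoothing lemma}

\begin{lemma}\label{lem:smooth}
Let $\kappa\ge1$, and let $g:\mX\to[0,\kappa r_J]$ be
$(\kappa/4)$-Lipschitz. There is a set $S\subset E$ with
$\sum_{e\in S}c(\mu)_e\lesssim\kappa^{-2}\int g^2d\mu$ for every $\mu$,
and a linear map taking each form $\eta$ to a function $\phi$ and a vector
$v$ supported in $S$, such that
\[
\eta=\partial\phi+\omega_v .
\]
Suppose that $|\eta(x,y)|\le A\,d(x,y)(d(x,y)+g(x))$ for all $x,y$, and
that the circulation of $\eta$ on every triangle is at most $A$ times its
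squared diameter. Then $\|v\|_\infty\lesssim A\kappa\ell$ and
$|\phi|\lesssim Ag^2/\kappa$.
\end{lemma}

\begin{proof}
Let $I_j(z)=\mathbf 1\{g(z)>\kappa r_j\}$, so that $I_J=0$. For
$\tau=(z,w)$ and $\tau'=(z',w')$, define the antisymmetric function
\[
\gamma_j(\tau,\tau')=I_j(z)I_j(z')\eta(z,z')+I_j(z')\eta(z',w')
-I_{j+1}(w)I_{j+1}(w')\eta(w,w')-I_j(z)\eta(z,w).
\]
Put $\phi(x)=-\sum_{j<J}\E_{(z,w)\sim\Psi^x_j}[I_j(z)\eta(z,w)]$. After
averaging, the first and third terms of $\gamma_j$ telescope in $j$. This
gives
\begin{equation}\label{eq:tele}
\eta(x,y)=\partial\phi(x,y)+\sum_{j<J}\gamma_j(\Psi^x_j,\Psi^y_j)
+(1-I_0(x)I_0(y))\,\eta(x,y).
\end{equation}
Set $a_j(\tau,\tau')=\gamma_j(\tau,\tau')/r_j^2$ if
$\diam\{z,w,z',w'\}\le5r_j$, and $a_j(\tau,\tau')=0$ otherwise. Then define
$b$ by the identity $\eta=\partial\phi+\omega_v$. Let $S$ consist of all
coordinates of $b$, and of those $(j,\{\tau,\tau'\})$ for which at least
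one of $I_j(z),I_j(z'),I_{j+1}(w),I_{j+1}(w')$ equals $1$. Then $v$ is
supported in $S$.

Suppose that $\tau,\tau'$ lie in the support of $\Psi^x_j$ and that one of
these four indicators equals $1$. The Lipschitz bound gives
$r_j\le2g(x)/\kappa$. Summing $r_j^2$ over such $j$ proves the bound on the
weight of $S$. Under the hypothesis on $\eta$, each such $j$ contributes
$O(Ar_jg(x))$ to $\phi(x)$, and the other $j$ contribute nothing. This
proves the bound on $\phi$.

For arbitrary $\tau,\tau'$, let $R=\max(r_j,\diam\{z,w,z',w'\})$. If all
four indicators equal $1$, then $\gamma_j$ is the sum of the circulations
on two triangles, so $|\gamma_j|\le2AR^2$. Otherwise $g\le3\kappa R$ at all
four points, and each term of $\gamma_j$ is $O(A\kappa R^2)$. In both cases
$|\gamma_j|\lesssim A\kappa R^2$. Therefore $|a_j|\lesssim A\kappa$.

It remains to bound $b(x,y)$, using \eqref{eq:tele}. If $d(x,y)\le r_j$,
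then $\gamma_j=r_j^2a_j$ on the support of $\Psi_j^x\otimes\Psi^y_j$. If
$d(x,y)>r_j$, then $R\le5d(x,y)$ on that support, so the discarded part is
$O(A\kappa\,d(x,y)^2)$. For $x\ne y$, the last term of \eqref{eq:tele} is
nonzero only if $\min(g(x),g(y))\le\kappa r_0\le\kappa\,d(x,y)$, and then
it obeys the same bound. Hence $|b|\lesssim A\kappa\ell$.
\end{proof}

\subsection{Proof of (a)}

Let $s\in[0,1]^E$ and $g=g_s$. Then $g\le r_J$, and $g$ is
$O(\ell^2)$-Lipschitz by \eqref{eq:pu}. Apply Lemma~\ref{lem:route} with
$\lambda(x,y)=d(x,y)(d(x,y)+g(x)+g(y))$. For $v\in\R^E$, put
\[
\eta=\partial\mathcal I\omega_v-\omega_v .
\]
Lemma~\ref{lem:smooth} with $\kappa=C\ell^2$ writes
$\eta=\partial\phi+\omega_{v'}$, linearly in $v$. Define $Tv=v+v'$. Then
$\omega_{Tv}=\partial(\mathcal I\omega_v-\phi)$, so $Tv\in V$. If $v\in V$,
then $\eta=0$ and $Tv=v$. Thus $T$ is a projection onto $V$.

Let $|v|\le s$. Then $g_v\le g$, and \eqref{eq:split} gives
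$|\omega_v|\lesssim\ell^3\lambda$. Hence $|\eta|\lesssim\ell^5\lambda$.
Also $\lambda(x,y)\lesssim\ell^2d(x,y)(d(x,y)+g(x))$. Together with
\eqref{eq:curl}, this shows that Lemma~\ref{lem:smooth} applies with
$A=O(\ell^7)$. So $\|v'\|_\infty\lesssim\ell^{10}$.

Put $s'=\max(s,\mathbf 1_S)$. For large $n$ we get $|Tv|\le\ell^{11}s'$ and
\[
\|s'\|_{c(\mu)}^2\le\|s\|_{c(\mu)}^2+C\kappa^{-2}\int g^2d\mu
\le\ell^{11}\|s\|_{c(\mu)}^2 .
\]
Thus $c(\mu)$ is $\ell^{11}$-good.

\subsection{Proof of (d)}

By Kantorovich duality, there are functions $f_0$ on
$\operatorname{supp}\mu$ and $f_1$ on $\operatorname{supp}\nu$ such that
$f_0(x)-f_1(y)\le d(x,y)^2$, with equality on $\operatorname{supp}\pi$.
Define
\[
f(z)=\max_{x\in\operatorname{supp}\mu}\big(f_0(x)-3d(z,x)^2\big),\qquad
g(z)=\min_{(x,y)\in\operatorname{supp}\pi}\big(d(z,x)+d(z,y)\big).
\]
Then $f\ge f_0$ on $\operatorname{supp}\mu$ and $f\le f_1$ on
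$\operatorname{supp}\nu$, so $\int f\,d(\mu-\nu)\ge W^2$. The function $g$
is $2$-Lipschitz and at most $2n$. For $(x,y)\in\operatorname{supp}\pi$,
both $g(x)$ and $g(y)$ are at most $d(x,y)$. Hence
$\int g^2d(\mu+\nu)\le2W^2$.

Fix $z$. Let $x'$ attain the maximum in $f(z)$, and let $(x,y)$ attain the
minimum in $g(z)$. Since $f_1(y)\le f_0(x)$,
\[
3d(z,x')^2-3d(z,x)^2\le f_0(x')-f_0(x)\le d(x',y)^2
\le2d(z,x')^2+2d(z,y)^2 .
\]
Thus $d(z,x')^2\le3g(z)^2$. Using $x'$ as a competitor in $f(z')$, and then
exchanging $z$ and $z'$, we obtain
\[
|f(z)-f(z')|\lesssim d(z,z')\big(d(z,z')+g(z)\big).
\]
Apply Lemma~\ref{lem:smooth} to $\eta=\partial f$, which has zero
circulation, with $A=O(1)$ and $\kappa$ a large absolute constant. It gives
$v\in V$ with $\omega_v=\partial(f-\phi)$, and
\[
u(v)\ge W^2-CW^2/\kappa\ge W^2/2,\qquad\|v\|_\infty\lesssim\ell,\qquad
\|v\|_{c(\mu)}\lesssim\ell W .
\]
If $W\ge1$, dividing $v$ by $C\ell W$ proves (d). \qed

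\section{Proofs of the main results}\label{app:main}

Increasing $n$ or $N$ only enlarges the class of instances. After adjusting
the constants, we may therefore assume that they are large.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\alpha=\alpha(n^3)$ be the quantity in Lemma~\ref{lem:scale}. For each
power of two $D\in[1/(2n),n]$, the metric $\alpha d/D$ has nonzero
distances in $[n^{-3},n^3]$. The lemma gives a map $F^D$ that is
$(\alpha^2/D)$-Lipschitz for the original $W_2$, and that separates by
$\gamma_1$ all pairs with $W_2\ge D$. The direct sum $\bigoplus_DD\,F^D$ is
$O(\alpha^2\sqrt{\log n})$-Lipschitz. If $W=W_2(\mu,\nu)\ge1/n$, the
summand with $W/2<D\le W$ separates $\mu$ and $\nu$ by at least
$\gamma_1W/2$. Rescaling gives $F$.

Two distinct bags in $\BB_n(\mX)$ differ by mass at least $n^{-2}$ at some
point. Their distance is therefore at least $1/n$, which gives the last
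assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:euclid}]
By scaling, assume that $D=1$. Put
\[
k=\lceil(\log N/\log\log N)^{1/5}\rceil,\qquad
\epsilon=\tfrac14(2N^2)^{-1/k},\qquad\mathbb T=\R^k/(N\mathbb Z)^k .
\]
Let $\alpha=\alpha(N^{10k})$ be the quantity in Lemma~\ref{lem:scale}. Both
$\alpha$ and $1/\epsilon$ are
$\exp(O((\log N)^{4/5}(\log\log N)^{1/5}))$, and in particular $N^{o(1)}$.

Let $A$ be a $k\times m$ matrix of independent standard Gaussians. For
$z\ne0$, each coordinate of $Az$ modulo $N$ has density at most
$2/\min(|z|,N)$. So the probability that $Az$ is within
$\epsilon\min(|z|,N)$ of $0$ in $\mathbb T$ is at most
$(4\epsilon)^k=1/(2N^2)$.

Fix two bags with $W_2(\mu,\nu)\ge1$. Their transport cost for
$\min(|x-y|,N)^2$ is also at least $1$. Indeed, some optimal coupling for
this cost has all its nonzero entries at least $N^{-2}$, by integrality. It
either uses a pair at distance at least $N$, or has cost at least
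$W_2(\mu,\nu)^2$. A union bound over the at most $N^2$ pairs now shows that,
with probability at least $1/2$, the images of $A_\#\mu$ and $A_\#\nu$ in
$\mathbb T$ are at $W_2$ distance at least $\epsilon$.

The image of the grid $N^{-3}\mathbb Z^k$ in $\mathbb T$ has $N^{4k}$
points. Multiply its metric by $2\alpha/\epsilon$ and apply
Lemma~\ref{lem:scale} with $n=N^{10k}$. Composing with the quotient map
gives a $(2\alpha^2/\epsilon)$-Lipschitz map on
$\PP(N^{-3}\mathbb Z^k)$. It separates by $\gamma_1$ all pairs whose images
in $\mathbb T$ are at distance at least $\epsilon/2$. Extend it by
Theorem~\ref{th:ball} and project onto the unit ball. This gives a map
$\tilde F$ on $\PP(\R^k)$ with Lipschitz constant at most
$\lambda=C\alpha^2/\epsilon$.

Rounding to the grid moves any distribution by at most $\sqrt kN^{-3}$.
Hence, on the event above,
\[
\|\tilde F(A_\#\mu)-\tilde F(A_\#\nu)\|\ge\gamma_1-2\lambda\sqrt kN^{-3}
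\ge\gamma_1/2 .
\]
For all $\mu,\nu$ we have
$\E W_2(A_\#\mu,A_\#\nu)^2\le kW_2(\mu,\nu)^2$. Define $F_1(\mu)$ to be the
function $A\mapsto\tilde F(A_\#\mu)/(\lambda\sqrt k)$, in the Hilbert space
of square integrable functions of $A$. This map is $1$-Lipschitz and takes
values in the unit ball. It separates pairs with $W_2\ge1$ by at least
$\gamma_1/(3\lambda\sqrt k)\ge1/\beta(N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The three deductions are standard. For (i), take the direct sum of the maps
$F_D$ over the $O(\log2\Delta)$ relevant powers of two.

For (ii), fix a bag $\mu_0$ and take
$\bigoplus_DD^{s-1}(F_D(\mu)-F_D(\mu_0))$ over all powers of two. For a
pair at distance $W$, the squared distance of the images is at most
$\sum_DD^{2s-2}\min(W,2D)^2\lesssim W^{2s}/(s(1-s))$. The summand with
$W/2<D\le W$ shows that their distance is at least $W^s/(2\beta(N))$.

For (iii), let $\mathcal G$ be an isonormal Gaussian process on the target
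space, and let $\vartheta$ be uniform on $[0,1]$. Record the parity of
$\lfloor\beta(N)\mathcal G(F_D(\mu))/D+\vartheta\rfloor$. The bits of two
bags differ with probability $\E\operatorname{dist}(tZ,2\mathbb Z)$, where
$Z$ is standard Gaussian and $t=\beta(N)\|F_D(\mu)-F_D(\nu)\|/D$. This
probability is at most $t$, and it is at least an absolute positive
constant when $t\ge1$. A constant number of independent bits therefore
separates the two cases.
\end{proof}

\end{document}
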